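# Backing Up Accelerates the Speeding-Up and Slowing-Down Algorithm on Smooth Convex Objectives with Known Minimum Value

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Speeding-Up and Slowing-Down (SUSD) algorithm, agents move along the least principal axis of the swarm, each at a speed set by its own reading of an objective. Al-Abri, Lin, Nelson and Zhang let this speed become negative in one simulation. We ask what backing up is worth, and show that it yields Nesterov's acceleration. Consider $d$ agents forming a small regular simplex in $\mathbb R^d$, and a smooth convex objective with a unique minimizer and minimum value zero. A prearranged schedule of signed affine perception mappings, tuned to bounds on the objective, attains error $O(1/k^2)$ after $k$ readings per agent, from every initial heading. Under quadratic growth with condition number $\kappa$, it attains relative error $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ readings and tracks a slowly moving target. The agents share a clock, but do not communicate or store readings. In the small-swarm limit, this linear rate is optimal in high dimension, whereas nonnegative affine or concave mappings can need $\Omega(\kappa)$ readings to halve the distance to the target.

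## I. INTRODUCTION

SUSD lets a swarm descend a scalar field without exchanging measurements. It originated as a model of fish seeking shade [2] and was developed for source seeking and derivative-free optimization in [3], [4], [5]. Al-Abri, Lin, Nelson and Zhang [1] apply it to target tracking and treat the perception mapping, which converts an observation into a speed, as a design variable. In one simulation [1, Sec. VI-B] the mapping takes both signs, so that the agents can reverse while turning.

However, the existing theory does not say what this freedom achieves. The analysis in [1] is in continuous time, neglects the curvature of the objective, and assumes a downhill heading and a gradient bounded away from zero. To our knowledge, none of [1]–[5] bounds the number of iterations needed to minimize a convex function.

Accelerated rates are known for gradient methods [6], centralized derivative-free methods [7], and networks that exchange iterates and gradient estimates [8]. Gradient-free tracking by agents that share measurements is studied in [9]. An SUSD agent has no gradient estimate and no momentum variable, and it cannot choose the search direction.

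We show that a backward move followed by a forward move supplies both missing ingredients. As in parallel parking, the two moves displace the swarm sideways, and this displacement is a gradient step. The orientation of the swarm stores the direction of the momentum, and the current reading determines its size.

For $d$ agents in $\mathbb R^d$ and smooth convex objectives with minimum value zero, our contributions are: **i)** a signed schedule with accelerated rates from every initial heading, proved for the discrete algorithm with a swarm of small positive size and a slowly moving target, **ii)** a lower bound matching its linear rate in high dimension, and **iii)** an $\Omega(\kappa)$ lower bound for nonnegative concave mappings under local quadratic growth. Both lower bounds concern the small-swarm limit.

Our proof uses convexity twice per step, as Nesterov's does [6]. Tying speed to the excess of the objective over a known level goes back to Polyak [10] and also underlies energy-conserving descent [11].

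Section II states the problem and Section III gives the schedule. Section IV derives its dynamics, Section V proves convergence, and Section VI proves the lower bounds. Section VII concludes, and Section VIII contains the proofs for Section IV.

## II. PROBLEM FORMULATION

Let $r_1,\dots,r_d\in\mathbb R^d$, $d\ge2$, be the agent positions, with center $r_c$ and covariance $C=\sum_i(r_i-r_c)(r_i-r_c)^\top$. Agent $i$ can read $f_i=f(r_i-r_0)$, where $r_0$ is the target. The tracking error is $x=r_c-r_0$.

*Assumption 2.1:* The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $f$ has the unique minimizer $0$, with $f(0)=0$.

The heading $v$ is a unit eigenvector for the smallest eigenvalue of $C$. As in [1, Remark 1], its sign makes the inner product with the previous heading nonnegative. Absorbing the step size into the gains, one iteration of [1, Algorithm 1] with desired distances $\delta$ is

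$$r_i^+=r_i+\phi(f_i)\,v+k_2\sum_j\big(\|r_j-r_i\|^2-\delta^2\big)(r_j-r_i),\tag{1}$$

where $\phi$ is the perception mapping. We allow $\phi$ and $k_2$ to depend on the iteration number. An iteration is *blind* if $\phi$ is constant, and *measuring* otherwise. Only measuring iterations require a reading.

*Assumption 2.2:* The agents see all relative positions and share a clock. They start at the vertices of a regular simplex of edge $\delta$, with a common heading.

The orientation of the simplex and the sign of the heading are arbitrary. The problem is to choose the mappings so that $f(x)$ becomes small after as few readings as possible.

## III. THE PROPOSED FRAMEWORK

### A. The Signed Schedule

Fix levels $\ell_0\ge\ell_1\ge\dots>0$ and define the lengths $\rho_k=\frac1{10}\sqrt{\ell_k/L}$.

**Algorithm 1** SUSD with Backing Up

For rounds $k=0,1,\dots$:

1. **Back up.** Perform (1) once, with $\phi(t)=\rho_k(t/\ell_k-4)$ and $k_2=0$.
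2. **Advance.** Perform (1) $5d$ times, with $\phi\equiv3\rho_k/(5d)$ and $k_2=1/(4d\delta^2)$.

Each round uses one reading per agent. The advance is subdivided only to give the formation term time to act. We write $x_k$ for the error at the reading of round $k$.

*Assumption 3.1:* The target moves a distance at most $\sigma$ between consecutive readings.

### B. Admissible Levels

Let $R(t)=\max\{\|x\|:f(x)\le t\}$, which is finite by Assumption 2.1. The levels are *admissible* if there are numbers $\tau_k$ such that $f(x_0)\le\ell_0/4$, $\|x_0\|\le\tau_0\rho_0/2$, and

$$R(3\ell_k)\le\tau_k\rho_k,\qquad 0\le\tau_{k+1}-\tau_k\le\frac1{10},\qquad \frac{\ell_k}{\ell_{k+1}}\le1+\frac1{8\tau_k}.\tag{2}$$

Section V-C gives explicit choices.

## IV. THE OPTIMIZATION DYNAMICS

When the $d$ agents are affinely independent, they span a hyperplane and $v$ is its normal. To describe their shape, let $X$ have columns $\sqrt2(r_i-r_c)/\delta$, and regard $G=X^\top X$ as an operator on $\mathbf 1^\perp$. The regular simplex has $G=I$, and the nonzero eigenvalues of $C$ are those of $\delta^2G/2$. With $e_i$ the coordinate vectors, set

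$$w_{ij}=(e_i-e_j)^\top(G-I)(e_i-e_j),\qquad W=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^\top.$$

*Theorem 4.1:* Let the agents be affinely independent.

(a) Suppose $k_2=0$, and write $\phi(f_i)=\bar z+\langle\hat q,r_i-r_c\rangle$ with $\hat q\perp v$. Then the agents remain affinely independent, and

$$r_c^+=r_c+\bar zv,\qquad v^+=\frac{v-\hat q}{\|v-\hat q\|},\qquad G^+=G+X^\top\hat q\hat q^\top X.\tag{3}$$

(b) A blind iteration gives $r_c^+=r_c+\phi v$ and $X^+=X(I-\frac12k_2\delta^2W)$. If the agents remain affinely independent, then $v^+=v$.

The proof is in Section VIII.

Consider a stationary target, $k_2=0$, and a fixed finite sequence of $C^1$ mappings. By (3) and induction, $G\succeq I$ and $G$ stays bounded as $\delta\to0$. Hence the iterates converge to those of the *point swarm*

$$x^+=x+\phi(f(x))\,v,\qquad v^+\propto v-\phi'(f(x))(I-vv^\top)\nabla f(x).\tag{4}$$

To study round $k$, we use the units $y=x/\rho_k$ and $F(y)=f(\rho_ky)/\ell_k$, and write $\tau=\tau_k$. Then $\nabla F$ is $\frac1{100}$-Lipschitz, so $\|\nabla F\|^2\le F/50$ and $F(y)\le\|y\|^2/200$. Together with (2), these give

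$$\tau\ge24,\qquad F(y)\le3\ \Longrightarrow\ \|y\|\le\tau\ \text{ and }\ \|\nabla F(y)\|\le\tfrac14.\tag{5}$$

Write $\nabla F(y)=\gamma v+q$ with $q\perp v$, and put

$$h=-\langle y,v\rangle,\qquad N=\sqrt{1+\|q\|^2},\qquad b=4-F(y).$$

Here $h$ measures how far the target lies ahead of the swarm, and $b$ is the distance backed up. One round of the point swarm is

$$v^+=(v-q)/N,\qquad y^+=y-bv+3v^+.\tag{6}$$

We write $h^+,\gamma^+$ for the values of $h,\gamma$ at $(y^+,v^+)$.

*Theorem 4.2:* Let $p=y-bq$ and $s=3-bN$. Then $y^+=p+sv^+$. If $F(y)\le5/2$, then

$$F(p)\le1+s\le F(y),\qquad Ns\le F(y)-1,\tag{7}$$

$$F(y^+)-1\le(1+\gamma^+)s,\qquad Nh^+\ge(1+\gamma)h+1.\tag{8}$$

The proof is in Section VIII.

Thus a round is a sideways gradient step to $p$, followed by a momentum step of signed length $s$.

## V. CONVERGENCE ANALYSIS

We first show that the formation stays regular. We then find an inequality that every round of the point swarm restores with a margin. Finally, we use the margin to absorb the size of the swarm, the motion of the target and the decrease of the level.

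### A. Convergence Analysis of the Formation

Continuous-time convergence of complete formations is studied in [12]. We need a discrete estimate with explicit constants. Let $\Psi=\operatorname{tr}(G-I)-\log\det G$.

*Theorem 5.1:* If $\Psi\le3/16$, then $\frac12I\preceq G\preceq2I$. If a round of Algorithm 1 starts with $\Psi\le1/16$ and has $\|\hat q\|\le1/4$, then $\Psi\le3/16$ throughout the round and $\Psi\le1/16$ at its end.

*Proof:* Let $E=G-I$. Then $\Psi$ is the sum of $t-\log(1+t)$ over the eigenvalues $t$ of $E$. This function exceeds $3/16$ outside $[-\frac12,1]$, and lies between $t^2/4$ and $t^2$ on that interval. Hence $\Psi\le3/16$ implies the bounds on $G$, as well as $\Psi\le\|E\|_F^2\le1$.

By (3), backing up does not decrease $\det G$ and increases $\operatorname{tr}G$ by at most $2\|\hat q\|^2\le1/8$. So $\Psi\le3/16$ afterwards.

For a blind iteration, let $S=\operatorname{tr}(EW)=\sum_{i<j}w_{ij}^2$. Extending $E$ by $E\mathbf 1=0$ and expanding, we obtain

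$$S=d\sum_iE_{ii}^2+(\operatorname{tr}E)^2+2\|E\|_F^2\ge2\Psi,$$

$$\|W\|_F^2=\sum_i\Big(\sum_{j\ne i}w_{ij}\Big)^2+2S\le2dS.$$

Since $S\le\|E\|_F\|W\|_F$, it follows that $\|W\|_F\le2d$. With $\beta=1/(8d)$, we have $G^+=(I-\beta W)G(I-\beta W)$ and $\|\beta W\|\le1/4$. Therefore

$$\begin{aligned}\Psi^+-\Psi&=-2\beta\operatorname{tr}(GW)+\beta^2\operatorname{tr}(GW^2)-2\log\det(I-\beta W)\\&\le-2\beta S+4\beta^2\|W\|_F^2\le-\beta S\le-\Psi/(4d).\end{aligned}$$

The $5d$ blind iterations thus multiply $\Psi$ by at most $e^{-5/4}<1/3$. ■

### B. Convergence Analysis of SUSD

Define

$$V(y,v)=\tau\big(F(y)-1\big)-(1+\gamma)h.\tag{9}$$

An upper bound on $V$ says that the swarm can be above the level $F=1$ only in proportion to how far ahead the target lies.

*Theorem 5.2:* If $F(y)\le5/2$ and $V(y,v)\le1$, then the round (6) gives $F(y^+)\le9/4$ and $V(y^+,v^+)\le0$.

*Proof:* By (8), the hypothesis on $V$, and (7),

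$$Nh^+\ge(1+\gamma)h+1\ge\tau(F(y)-1)\ge\tau Ns.$$

Hence $h^+\ge\tau s$. By (5) and (7), $\|p\|\le\tau$, so $h^+=-\langle p,v^+\rangle-s\le\tau-s$. It follows that $s\le1$.

Since $\|y^+-y\|\le7$, we have $|\gamma^+|\le\frac14+\frac7{100}<\frac13$. Then (8) gives $F(y^+)<3$. Applying (5) improves the bound to $|\gamma^+|\le\frac14$, and so $F(y^+)\le9/4$. Finally, (8) gives

$$V(y^+,v^+)\le(1+\gamma^+)(\tau s-h^+)\le0.\qquad ■$$

### C. Convergence of the Tracking

Set $\Delta=\max\{\sigma,\sqrt d\,\delta\}$.

*Theorem 5.3:* Let Assumptions 2.1, 2.2 and 3.1 hold, and let the levels be admissible. If $\Delta\le\rho_k/\tau_k$ for all $k<K$, then for every initial heading Algorithm 1 satisfies

$$f(x_k)\le\tfrac52\,\ell_k,\qquad 0\le k\le K.$$

*Proof:* We show by induction that each round starts, in its own units, with

$$F\le5/2,\qquad V\le1,\qquad\Psi\le1/16.$$

Initially $\Psi=0$, $F\le1/4$ and $\|y\|\le\tau/2$. Thus $V\le-\frac34\tau+\frac58\tau<0$, whatever the heading.

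*Size of the swarm.* We use the usual estimate for a simplex gradient [13]. Let $\xi_i=(r_i-r_c)/\rho_k$ and $\hat\delta=\delta/\rho_k\le1/(\sqrt d\,\tau)$. By Theorem 5.1, the eigenvalues of $\sum_i\xi_i\xi_i^\top$ on $v^\perp$ lie in $[\hat\delta^2/4,\hat\delta^2]$. In particular $\|\xi_i\|\le\hat\delta$, so

$$F(y+\xi_i)=F(y)+\langle q,\xi_i\rangle+\nu_i,\qquad0\le\nu_i\le\hat\delta^2/200.$$

If $\bar\nu$ is the mean of the $\nu_i$, then $\langle\hat q-q,\xi_i\rangle=\nu_i-\bar\nu$. Summing the squares gives

$$\|\hat q-q\|\le\frac{\sqrt d\,\hat\delta}{100}\le\frac1{100\tau},\qquad\text{and also}\qquad\bar\nu\le\frac1{100\tau}.\tag{10}$$

Since $\|q\|^2\le1/20$, we get $\|\hat q\|\le1/4$. By Theorem 5.1, the agents stay affinely independent and the round ends with $\Psi\le1/16$.

*The actual state.* By Theorem 4.1, the state at the next reading, in the present units, is

$$v'=\frac{v-\hat q}{\|v-\hat q\|},\qquad y'=y+(\bar\nu-b)v+3v'-u,$$

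where $u$ is the displacement of the target and $\|u\|\le1/\tau$. Normalization is 1-Lipschitz outside the open unit ball. Comparing with (6) therefore gives

$$\|v'-v^+\|\le0.01/\tau,\qquad\|y'-y^+\|\le1.04/\tau.$$

Theorem 5.2, (5) and smoothness now give $F(y')\le2.3$. On the convex set $\{F\le3\}$, the function $V$ has Lipschitz constant at most $\frac\tau4+\frac\tau{100}+\frac54\le\frac\tau3$ in $y$, and at most $\frac32\tau$ in $v$. Thus $V(y',v')\le0.37$.

*Change of level.* Let $\omega^2=\ell_k/\ell_{k+1}$. Passing to the next units multiplies $F$ by $\omega^2$, and multiplies $h$ and $\gamma$ by $\omega$. The new value of $F$ is at most $2.3(1+\frac1{192})<\frac52$. With all quantities evaluated at $(y',v')$, the increase in $V$ is

$$(\tau_{k+1}-\tau)(\omega^2F-1)+\tau(\omega^2-1)F-\big[(\omega-1)+(\omega^2-1)\gamma\big]h.$$

By (2) and (5), this is at most $0.15+\frac{2.3}8+\frac1{16}+\frac1{32}<0.54$. The new value of $V$ is therefore below 1. ■

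*Corollary 5.4 (quadratic growth):* Under the same three assumptions, let $\ell_0\ge4f(x_0)$. Suppose that $f(x)\ge\frac\mu2\|x\|^2$ on $\{f\le3\ell_0\}$, and put $\kappa=L/\mu$. Assume $\ell_\infty:=250^2\kappa L\Delta^2\le\ell_0$, and choose

$$\ell_k=\max\Big\{\ell_\infty,\ \ell_0\Big(1+\frac1{200\sqrt\kappa}\Big)^{-k}\Big\}.$$

Then $f(x_k)\le\frac52\ell_k$ for all $k$, and $\|x_k\|\le560\,\kappa\Delta$ once $\ell_k=\ell_\infty$.

*Proof:* Take $\tau_k=25\sqrt\kappa$. Then $R(3\ell_k)\le\sqrt{6\ell_k/\mu}\le\tau_k\rho_k$ and $\|x_0\|\le\sqrt{\ell_0/(2\mu)}\le\tau_0\rho_0/2$. The condition $\Delta\le\rho_k/\tau_k$ is equivalent to $\ell_k\ge\ell_\infty$. Theorem 5.3 applies, and gives $\|x_k\|^2\le5\ell_k/\mu$. ■

For a stationary target, the error therefore falls below $\epsilon\ell_0$ after $O(\sqrt\kappa\log(1/\epsilon))$ rounds and stays there. Here $\epsilon\le1/2$, and any edge $\delta\le\frac1{400}\sqrt{\epsilon\ell_0/(d\kappa L)}$ suffices. The number of rounds does not depend on $d$.

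*Corollary 5.5 (convex objectives):* Under the same three assumptions, let $\ell_0\ge4f(x_0)$ and $D\ge R(3\ell_0)$. Choose

$$\tau_k=20D\sqrt{L/\ell_0}+k/20,\qquad\ell_k=400LD^2/\tau_k^2.$$

If $\Delta\le2D/\tau_K^2$, then $f(x_k)\le4\cdot10^5LD^2/k^2$ for $1\le k\le K$.

*Proof:* Here $\tau_k\rho_k=2D$ and $\ell_k/\ell_{k+1}=(1+\frac1{20\tau_k})^2\le1+\frac1{8\tau_k}$. Apply Theorem 5.3 and use $\tau_k\ge k/20$. ■

*Remark 1:* Two iterations per round suffice for a very small swarm. Take $k_2=0$ and advance by $3\rho_k$ in one step. By (3), $I\preceq G\preceq(17/16)^kI$ at round $k$. So (10) and Theorem 5.3 remain valid when $\sqrt d\,\delta$ is replaced by $(17/16)^k\sqrt d\,\delta$ in the hypothesis.

*Remark 2:* When $\sqrt d\,\delta\le\sigma$, the tracking error is $O(\kappa\sigma)$. This matches the order of the tight bound $(\kappa+1)\sigma/2$ for online gradient descent with exact gradients on strongly convex functions [14]. We do not obtain the $O(\sqrt\kappa\,\sigma)$ error that [14] achieves by querying past objectives.

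## VI. LOWER BOUNDS

This section concerns the point swarm (4) with a stationary target. Blind iterations are free, and the mappings may be chosen with full knowledge of $f$ and of the state.

### A. Arbitrary Mappings

Nesterov's tridiagonal example [6, Sec. 2.1.4] shows that the order $1/\sqrt\kappa$ of the rate in Corollary 5.4 cannot be improved in high dimension.

*Theorem 6.1:* Let $\kappa>1$ and $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. There are a quadratic with condition number $\kappa$ and an initial state such that $\|x\|^2\ge\frac12\theta^{2k+2}\|x_0\|^2$ after any $k\le d/2-1$ measuring iterations.

*Proof:* Let $J$ be tridiagonal, with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\theta)$. Let $f$ have Hessian $I+\frac{\kappa-1}4J$, whose spectrum lies in $[1,\kappa]$. Take $x_0=-(\theta,\dots,\theta^d)$ and $v_0=e_1$. Since $\theta+\theta^{-1}-2=4/(\kappa-1)$, the gradient at $x_0$ is a multiple of $e_1$. By (4), after $k$ measuring iterations both $v$ and $x-x_0$ lie in $\operatorname{span}(e_1,\dots,e_{k+1})$. The remaining coordinates give the bound. ■

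### B. Forward-Only Mappings

No sequence of nonnegative mappings converges from every heading. For $f=\|x\|^2$ and $v_0=x_0/\|x_0\|$, the heading in (4) never changes and the distance never decreases.

For concave mappings there is also a loss of speed from typical headings. The next theorem covers all nonnegative affine mappings, including those applied to the squared distance in [1, Secs. VI-A, VI-C]. It uses the Huber function, a standard worst case for gradient descent [15].

*Theorem 6.2:* Let $\kappa\ge60$ and $\alpha=13/(2\kappa)$. Define

$$f(x)=\begin{cases}\|x\|^2/(4\alpha),&\|x\|\le2\alpha,\\ \|x\|-\alpha,&\|x\|\ge2\alpha.\end{cases}$$

Let $\|x_0\|=1$ and $|\langle x_0,v_0\rangle|\le2/\sqrt\kappa$. If every mapping is nonnegative and concave on $[0,\infty)$, then $\|x\|\ge0.6$ as long as at most $\kappa/39$ measuring iterations have been made.

This function satisfies the growth hypothesis of Corollary 5.4 with $\ell_0=4$, $\mu=1/13$ and $L=1/(2\alpha)$, so that $L/\mu=\kappa$. Algorithm 1, with a small enough swarm, therefore reaches $\|x\|\le1/2$ in $O(\sqrt\kappa)$ readings. By Chebyshev's inequality, a uniformly random heading satisfies the hypothesis of Theorem 6.2 with probability at least $1-\kappa/(4d)$.

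*Proof:* The motion stays in the plane of $x_0$ and $v_0$. Let $r=\|x\|$, $h=-\langle x,v\rangle$ and $m=x\wedge v$, oriented so that initially $m>0$. Then $r^2=h^2+m^2$. We show that after $j\le\kappa/39=1/(6\alpha)$ measuring iterations,

$$h\le T_jm,\qquad m\ge0.96\,(1-9\alpha/4)^j,\qquad\text{where } T_j=\sqrt\alpha\,(1+3j\alpha).\tag{11}$$

Since $\alpha\le1/9$, in this range $T_j\le\frac32\sqrt\alpha\le\frac12$. Moreover, (11) implies $r\ge m\ge0.96\cdot\frac58=0.6$.

The claim holds initially. A blind iteration preserves $m$ and does not increase $h$.

For a measuring iteration, write $T=T_j$, $z=\phi(f(x))$ and $a=\phi'(f(x))$. Nonnegativity and concavity give

$$a\ge0,\qquad z\ge a(r-\alpha)\ge\tfrac34ar.$$

Put $A=1-ah/r$. By (4), $Nv^+=Av-ax/r$, with a normalizing factor $1\le N\le1+a^2/2$. Consequently,

$$Nh^+=Ah+ar-z,\qquad Nm^+=Pm,\qquad\text{where }P=A+az/r.$$

Since $h/r\le T$,

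$$P\ge1-aT+\tfrac34a^2\ge1+\tfrac12a^2-T^2\ge(1-T^2)N.$$

Hence $m^+\ge(1-9\alpha/4)m$ and $P\ge3/4$. Next,

$$N(h^+-Tm^+)\le A(h-Tm)+a\alpha-\tfrac34Tma^2.$$

If $A\ge0$, the first term on the right is nonpositive. If $A<0$, then $h>0$ and $aT>1$, so that term is at most $aT\cdot Tm\le(aT)^2Tm\le\frac14Tma^2$. In both cases,

$$N(h^+-Tm^+)\le a\alpha-\tfrac12Tma^2\le\frac{\alpha^2}{2Tm}.$$

Dividing by $Nm^+\ge\frac34m$, and using $m\ge\frac12$ and $T\ge\sqrt\alpha$, gives $h^+/m^+\le T+3\alpha^{3/2}=T_{j+1}$. ■

## VII. CONCLUSION

Backing up lets $d$ SUSD agents minimize smooth convex objectives with known minimum value at Nesterov's rates, without communication. For small swarms with affine mappings and under local quadratic growth, allowing negative speeds reduces the worst-case number of readings from $\Omega(\kappa)$ to $O(\sqrt\kappa)$ per constant-factor reduction of the objective. The constants have not been optimized.

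Theorem 6.2 leaves open whether steep nonconcave mappings can accelerate a forward-only swarm from favorable headings. We also do not treat unknown minimum values, or nonconvex objectives such as the image-based function of [1].

## VIII. PROOFS OF THE OPTIMIZATION DYNAMICS

*Proof of Theorem 4.1:* (a) Any values at $d$ affinely independent points of a hyperplane have a unique affine interpolant on it. So $\bar z$ and $\hat q$ are well defined, and $\bar z$ is the mean displacement. Centering (1) gives $X^+=(I+v\hat q^\top)X$.

Since $v^\top X=0$, we obtain the formula for $G^+$, which is positive definite. We also have $(v-\hat q)^\top X^+=0$, so $v-\hat q$ spans the kernel of the new covariance. Its inner product with $v$ is 1, which fixes the sign.

(b) The formation terms sum to zero and lie in $v^\perp$. Also $\|r_j-r_i\|^2-\delta^2=\frac12\delta^2w_{ij}$. Substituting in (1) gives the formulas, and the new positions lie in a hyperplane parallel to the old one. ■

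*Proof of Theorem 4.2:* Write $F=F(y)$ and $g=\nabla F(y)$. Substituting $v=Nv^++q$ in (6) gives $y^+=p+sv^+$. We have

$$s=F-1-b(N-1),\qquad F-1\le\tfrac32\le b\le4.$$

By smoothness and $N-1\le\|q\|^2/2$,

$$F(p)\le F-b\|q\|^2+\frac{b^2}{200}\|q\|^2\le F-b(N-1)=1+s\le F.$$

Moreover, $Ns-(F-1)=(N-1)(F-1-Nb)\le0$. This proves (7).

Convexity between $y^+$ and $p$ gives $F(y^+)\le F(p)+s\gamma^+$. With (7), this is the first inequality in (8).

For the second, the standard inequality for smooth convex functions [6, Thm. 2.1.5], applied between $y$ and the minimizer, gives $\langle g,y\rangle\ge F+50\|g\|^2$. Since $\langle y,q\rangle=\langle y,g\rangle+\gamma h$, we obtain

$$-N\langle p,v^+\rangle=(1+\gamma)h+\langle g,y\rangle-b\|q\|^2\ge(1+\gamma)h+F.$$

Subtracting $Ns\le F-1$ yields $Nh^+\ge(1+\gamma)h+1$. ■

## REFERENCES

[1] S. Al-Abri, T. X. Lin, R. S. Nelson, and F. Zhang. A derivative-free distributed optimization algorithm with applications in multi-agent target tracking. In *American Control Conference*, 2021.

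[2] W. Wu, I. D. Couzin, and F. Zhang. Bio-inspired source seeking with no explicit gradient estimation. In *IFAC Workshop on Distributed Estimation and Control in Networked Systems*, 2012.

[3] S. Al-Abri, W. Wu, and F. Zhang. A gradient-free three-dimensional source seeking strategy with robustness analysis. *IEEE Transactions on Automatic Control*, 64(8):3439–3446, 2019.

[4] S. Al-Abri, T. X. Lin, M. Tao, and F. Zhang. A derivative-free optimization method with application to functions with exploding and vanishing gradients. *IEEE Control Systems Letters*, 5(2):587–592, 2021.

[5] S. Al-Abri and F. Zhang. A distributed active perception strategy for source seeking and level curve tracking. *IEEE Transactions on Automatic Control*, 67(5):2459–2465, 2022.

[6] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[7] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.

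[8] G. Qu and N. Li. Accelerated distributed Nesterov gradient descent. arXiv:1705.07176.

[9] E. Michael, C. Manzie, T. A. Wood, D. Zelazo, and I. Shames. Gradient free cooperative seeking of a moving source. arXiv:2201.00446.

[10] B. T. Polyak. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 9(3):14–29, 1969.

[11] G. B. De Luca and E. Silverstein. Born-Infeld (BI) for AI: Energy-conserving descent (ECD) for optimization. In *International Conference on Machine Learning*, 2022.

[12] M.-C. Park, Z. Sun, B. D. O. Anderson, and H.-S. Ahn. Distance-based control of $K_n$ formations in general space with almost global convergence. *IEEE Transactions on Automatic Control*, 63(8), 2018.

[13] A. R. Conn, K. Scheinberg, and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, 2009.

[14] L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400.

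[15] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. *Mathematical Programming*, 145:451–482, 2014.
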